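\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\setA{\mathscr{A}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{^{\mathtt{t}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Classification of spectrum maximizing products]{On the classification of pairs of spectrum maximizing products for monotone and permutable sets of $2{\times}2$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kozyakin found a one-parameter family of pairs $\{A,B\}$ of real $2{\times}2$ matrices, interchanged by a similarity, for which both $BAA$ and $BBA$ are spectrum maximizing. We classify the spectrum maximizing products of all irreducible pairs of nonsingular real $2{\times}2$ matrices interchanged by a similarity, except those simultaneously similar to multiples of orthogonal matrices. If such a pair has a primitive spectrum maximizing product of length $n\ge3$, then, up to cyclic permutations, this product is unique for even $n$, while for odd $n$ there are exactly two, with $(n+1)/2$ and $(n-1)/2$ factors $A$. We list the products of length $n\ge3$ that occur and give a finite necessary and sufficient test for each. In Kozyakin's family, his parameter range for $BAA$ and $BBA$ is sharp, every odd length $n\ge3$ occurs on an interval of parameters, and for uncountably many parameters there is no spectrum maximizing product. Without any symmetry, an irreducible pair with $\det A>0$, $\det B>0$ and $\det(A-B)<0$ has at most two primitive spectrum maximizing products, and we find all pairs of products that occur in this open class.
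\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $\setA$ be a finite set of real $d{\times}d$ matrices. Its \emph{joint spectral radius}, introduced by Rota and Strang~\cite{RS}, is the number
\[
 \rho(\setA)=\lim_{n\to\infty}\ \max_{M_i\in\setA}\|M_{n-1}\cdots M_1M_0\|^{1/n}.
\]
The spectral radius of a product $M$ of $n$ factors from $\setA$ satisfies $\rho(M)^{1/n}\le\rho(\setA)$, and by the Berger--Wang theorem~\cite{BW} the supremum of the left-hand side over all products is $\rho(\setA)$.

\begin{definition}
A product $M=M_{n-1}\cdots M_0$, $M_i\in\setA$, is \emph{spectrum maximizing} if $\rho(M)^{1/n}=\rho(\setA)$. The abbreviation \emph{SMP} is reserved for spectrum maximizing products that are primitive, that is, are not powers of shorter words. SMPs that differ by a cyclic permutation of factors are identified.
\end{definition}

Lagarias and Wang~\cite{LW} conjectured that an SMP always exists, and Bousch and Mairesse~\cite{BM} disproved this. For pairs of real $2{\times}2$ matrices, Laskawiec~\cite{Las} described the SMPs in several large regions, and Gao~\cite{Gao} proved that the so-called balanced pairs have a unique maximizing measure, which is Sturmian. When both determinants are positive, these results concern matrices with real eigenvalues. They do not cover, for instance, two matrices each of which is similar to a rotation. Numerical experiments with such pairs are reported in~\cite{Koz22}.

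Our basic tool is the following theorem of Barabanov~\cite{Bar}. Suppose that $\setA$ is \emph{irreducible}, that is, its matrices have no common invariant subspace other than $\{0\}$ and $\R^d$. Then a norm satisfying
\begin{equation}\label{eq:bar}
 \max_{M\in\setA}\|Mv\|=\rho\|v\|,\qquad v\in\R^d,
\end{equation}
exists if and only if $\rho=\rho(\setA)$. It is called a \emph{Barabanov norm}.

An SMP need not be unique. Bochi and Laskawiec~\cite{BL} found an open set of pairs $\{A,B\}$ with the two SMPs $AABABB$ and $BBABAA$. The starting point of the present work is the paper of Kozyakin~\cite{Koz24}, where the two SMPs contain different numbers of factors $A$. He observed that if a similarity interchanges $A$ and $B$, then an SMP of odd length, provided there is one, is accompanied by a second SMP. His main theorem supplies an instance: by constructing an invariant dodecagon, he proved that $BAA$ and $BBA$ are SMPs of the pair
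\begin{equation}\label{eq:K}
 A=\begin{pmatrix}0&-\varkappa^{-1}\\ \varkappa&-1\end{pmatrix},\qquad
 B=\begin{pmatrix}0&-\varkappa\\ \varkappa^{-1}&-1\end{pmatrix}
\end{equation}
for $1<\varkappa\le\varkappa_{\max}\approx1.447892$.

We replace this example by a classification. Theorem~\ref{thm:mono} concerns the open class of irreducible pairs of real $2{\times}2$ matrices with $\det A>0$, $\det B>0$ and $\det(A-B)<0$. Such a pair has at most two SMPs. If it has two, they have the same length and differ in a single factor, and we determine exactly which pairs of products arise. Theorems~\ref{thm:perm} and~\ref{thm:test} treat the irreducible nonsingular pairs interchanged by a similarity, other than those simultaneously similar to multiples of orthogonal matrices. They give a converse to Kozyakin's observation and, for each possible SMP of length at least three, the exact set of pairs for which it occurs. For the family~\eqref{eq:K} we obtain in Theorem~\ref{thm:K} that $\varkappa_{\max}$ cannot be increased, that pairs of SMPs of every odd length $n\ge5$ appear beyond it, and that the family contains counterexamples to the Lagarias--Wang conjecture.

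The idea of describing the trajectories of maximal growth by a multivalued circle map and its rotation number is due to Kozyakin~\cite{Koz07}, who carried it out in the positive quadrant for a special family of nonnegative matrices. Here it is applied on the whole projective line, with no invariant cone. This is made possible by Lemma~\ref{lem:switch}, which also answers~\cite[Question~1]{Koz22} for the pairs in our class. The invariant polygons that we use extend the dodecagon of~\cite{Koz24} and are of the kind studied in~\cite{GP,BL}.

The results are stated in Section~\ref{S:main}, applied to~\eqref{eq:K} in Section~\ref{S:example}, and proved in Section~\ref{S:proofs}.

\section{Main result}\label{S:main}

From now on $\setA=\{A,B\}$ consists of real $2{\times}2$ matrices. We write $R_\psi$ for the counterclockwise rotation through the angle $\psi$ and put $J=R_{\pi/2}$.

\begin{definition}
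A pair $(A,B)$ is \emph{monotone} if it is irreducible and
\[
 \det A>0,\qquad\det B>0,\qquad\det(A-B)<0.
\]
\end{definition}

Monotone pairs form an open set. For such a pair the matrix $C=B^{-1}A$ satisfies $\det C>0$ and $\det(C-I)<0$, so it has eigenvalues $\lambda>1>\mu>0$.

\begin{lemma}\label{lem:switch}
Let $A,B$ be nonsingular, let $C=B^{-1}A$ have eigenvalues $\lambda>1>\mu>0$, and let $\|\cdot\|$ be any norm in $\R^2$. Then $\|Av\|=\|Bv\|$ holds on exactly two lines through the origin. They cut the projective line into two open arcs. One contains the $\lambda$-eigenline of $C$, and $\|Av\|>\|Bv\|$ on it. The other contains the $\mu$-eigenline, and $\|Av\|<\|Bv\|$ on it.
\end{lemma}

\begin{proof}
Put $\nu(v)=\|Bv\|$, so that $\|Av\|=\nu(Cv)$, and use a basis in which $C=\diag(\lambda,\mu)$. Let $v=(\alpha,1)\T$ and $w=(\beta,1)\T$ with $0<\alpha<\beta$. We claim that the inequalities $\nu(Cv)\ge\nu(v)$ and $\nu(Cw)\le\nu(w)$ cannot both hold. With $k=\lambda/\mu$, $\delta=\beta-\alpha$ and $\Delta=(k-1)\alpha+k\delta$, we have
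\[
 \Delta\,Cv=\lambda\delta\,v+(k-1)\alpha\,Cw,\qquad
 \Delta\,w=(k-1)\beta\,v+\mu^{-1}\delta\,Cw.
\]
If both inequalities held, the triangle inequality would give
\begin{align*}
 \bigl((k-1)\alpha+(k-\lambda)\delta\bigr)\,\nu(v)&\le(k-1)\alpha\,\nu(Cw),\\
 \bigl((k-1)\alpha+(k-\mu^{-1})\delta\bigr)\,\nu(Cw)&\le(k-1)(\alpha+\delta)\,\nu(v).
\end{align*}
Here $k>\lambda$ and $k>\mu^{-1}$. Multiplying the inequalities and dropping the positive term containing $\delta^2$, we get $2k-\lambda-\mu^{-1}<k-1$. This means $(\lambda-1)(\mu^{-1}-1)<0$, which is false.

The function $\alpha\mapsto\nu(Cv)-\nu(v)$ is negative at $0$ and positive for large $\alpha$. By the claim it has exactly one positive zero. Reversing the first basis vector gives the same conclusion for $\alpha<0$.
\end{proof}

For a fraction $h/n$ in lowest terms, $n\ge1$, and an integer $0\le j\le n$, put
\[
 W_{h/n,j}=M_{n-1}\cdots M_1M_0,\qquad
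 M_i=\begin{cases}A,&\text{if }(ih\bmod n)<j,\\ B,&\text{otherwise.}\end{cases}
\]
This product contains $j$ factors $A$ and differs from $W_{h/n,j+1}$ in exactly one factor. For example, $W_{1/3,2}=BAA$, $W_{1/3,1}=BBA$, $W_{2/5,3}=BABAA$ and $W_{2/5,2}=BABBA$.

\begin{theorem}\label{thm:mono}
On the set of monotone pairs there is a continuous function $\omega$ with values in $\R/\Z$, called the rotation number, with the following properties.
\begin{enumerate}[\upshape(i)]
\item If $\omega$ is irrational, the pair has no SMP.
\item If $\omega=h/n$ in lowest terms, then for some $j$ the pair has either exactly one SMP, $W_{h/n,j}$, or exactly two, $W_{h/n,j}$ and $W_{h/n,j+1}$.
\item Let $h/n$ be in lowest terms, $n\ge3$, and let $1\le j\le n-2$. There is a nonempty open set of pairs $(A,B)$ for each of which some pair $(cA,B)$, $c>0$, is monotone and has exactly the two SMPs $W_{h/n,j}$ and $W_{h/n,j+1}$.
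\end{enumerate}
\end{theorem}

For $n\ge2$ the products $W_{h/n,0}$ and $W_{h/n,n}$ are not primitive. Hence part~(iii) realizes all pairs of SMPs allowed by part~(ii) except the pair $A$, $B$, which is realized in Example~\ref{ex:ends}.

Following~\cite{Koz24}, we call a set $\{A,B\}$, $A\ne B$, \emph{permutable} if $S^{-1}AS=B$ and $S^{-1}BS=A$ for some nonsingular real matrix $S$.

\begin{theorem}\label{thm:perm}
Let $\{A,B\}$ be an irreducible permutable set of nonsingular matrices that are not simultaneously similar to multiples of orthogonal matrices.
\begin{enumerate}[\upshape(i)]
\item If $\det A<0$ or $\det S<0$, then an SMP exists, and every SMP is one of $A$, $B$, $AB$.
\item If $\det A>0$ and $\det S>0$, then a simultaneous similarity and multiplication by a common nonzero scalar bring the pair to the form
\begin{equation}\label{eq:normal}
 A=R_\psi D,\quad B=R_\psi D^{-1},\qquad D=\diag(s,s^{-1}),\quad s>1,\quad 0<\psi\le\tfrac\pi2.
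\end{equation}
Every pair~\eqref{eq:normal} is permutable and monotone, and has $\omega\in[0,\frac12]$. If $\omega$ is irrational, there is no SMP. If $\omega=h/n$ in lowest terms, then for even $n$ the only SMP is $W_{h/n,n/2}$, and for odd $n$ there are exactly two SMPs, $W_{h/n,(n-1)/2}$ and $W_{h/n,(n+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:perm}, suppose that there is an SMP of length $n\ge3$. Then a second SMP exists if and only if $n$ is odd. In that case there is no third SMP, and the numbers of factors $A$ in the two SMPs differ by one.
\end{corollary}

It remains to decide when the pair~\eqref{eq:normal} has a given rational rotation number. Put $X=A$ and $Y=J^{-1}A$. These matrices have determinant $1$ and traces
\begin{equation}\label{eq:xy}
 x=\tr X=(s+s^{-1})\cos\psi,\qquad y=\tr Y=(s+s^{-1})\sin\psi.
\end{equation}
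Since $Y^2=-BA$, the numbers $x\ge0$ and $y>0$ can be found before the reduction to the form~\eqref{eq:normal}:
\begin{equation}\label{eq:inv}
 x^2=\frac{(\tr A)^2}{\det A},\qquad y^2=2-\frac{\tr AB}{\det A}.
\end{equation}
Given a fraction $p/q\in[0,1]$ in lowest terms, define
\[
 Z_i=\begin{cases}X,&\text{if }(ip\bmod q)<q-p,\\ Y,&\text{otherwise,}\end{cases}
 \qquad P_0=I,\quad P_i=Z_{i-1}\cdots Z_0.
\]
If $q\ge2$, let $q'\in\{1,\dots,q-1\}$ satisfy $q'p\equiv1\pmod q$, and put $U=P_{q'}$. If $q=1$, put $q'=0$ and $U=J$. In both cases let
\[
 V=P_qU^{-1},\qquad t=\tr P_q,\qquad t_1=\tr U,\qquad t_2=\tr V.
\]
When $t>2$, denote by $\Lambda>1$ the larger eigenvalue of $P_q$ and put
\begin{equation}\label{eq:ab}
 a=\frac{\Lambda t_1-t_2}{\Lambda^{q'/q}(\Lambda-\Lambda^{-1})},\qquad
 b=\frac{\Lambda t_2-t_1}{\Lambda^{1-q'/q}(\Lambda-\Lambda^{-1})}.
\end{equation}

\begin{theorem}\label{thm:test}
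For the pair~\eqref{eq:normal}, the equality $2\omega=p/q$ holds if and only if
\begin{enumerate}[\upshape(a)]
\item $t>2$ and, for an eigenvector $w$ of $P_q$ with eigenvalue $\Lambda$, the vectors $w,P_1w,\dots,P_{q-1}w$ lie strictly on one side of some line through the origin;
\item $|a|\le1$ and $|b|\le1$.
\end{enumerate}
In this case $\rho(\setA)=\Lambda^{1/q}$. Condition {\upshape(a)} holds whenever $t>2$ and $X,Y,P_1,\dots,P_{q-1}$ have positive traces. For each $p/q\in[0,1]$, the set of parameters $(s,\psi)$ with $2\omega=p/q$ has nonempty interior.
\end{theorem}

\begin{example}\label{ex:ends}
For $p/q=0/1$ we have $(t,t_1,t_2)=(x,0,y)$, and for $p/q=1/1$ we have $(t,t_1,t_2)=(y,0,-x)$. Hence $A$ and $B$ are the SMPs of the pair~\eqref{eq:normal} if and only if $x^2\ge y^2+4$, and $AB$ is its SMP if and only if $y^2\ge x^2+4$.
\end{example}

\begin{example}\label{ex:three}
For $p/q=2/3$ we have $P_3=Y^2X$, $q'=2$, $U=YX$ and $V=Y$. Since $\tr(Y^{-1}X)=\tr J=0$, the Cayley--Hamilton theorem gives $t_1=xy$ and $t=x(y^2-1)$. Thus $BAA$ and $BBA$ are the SMPs of the pair~\eqref{eq:normal} if and only if $x(y^2-1)=\Lambda+\Lambda^{-1}$ for some $\Lambda>1$ and
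\begin{equation}\label{eq:three}
 y|\Lambda x-1|\le\Lambda^{2/3}(\Lambda-\Lambda^{-1}),\qquad
 y|\Lambda-x|\le\Lambda^{1/3}(\Lambda-\Lambda^{-1}).
\end{equation}
\end{example}

\section{Basic example}\label{S:example}

Consider the matrices~\eqref{eq:K} for arbitrary $\varkappa>1$. They satisfy $A^2+A+I=B^2+B+I=0$. Hence they have no real eigenvectors and are interchanged by $S=A+B+I$, where $\det S=(\varkappa+\varkappa^{-1})^2-1>0$. Their determinants equal $1$ and $\tr BAA=\varkappa^2+\varkappa^{-2}>2$, so they are not simultaneously similar to multiples of orthogonal matrices. Theorem~\ref{thm:perm}(ii) therefore applies. As $\tr AB=1-\varkappa^2-\varkappa^{-2}$, formulas~\eqref{eq:inv} give
\[
 x=1,\qquad y^2=\varkappa^2+1+\varkappa^{-2}.
\]
By~\eqref{eq:xy}, the parameters $s$ and $\psi$ depend continuously on $\varkappa$, and hence so does $\omega$.

\subsection{Products of length three}
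In Example~\ref{ex:three} we now have $\Lambda=\varkappa^2$. Both left-hand sides in~\eqref{eq:three} equal $y(\Lambda-1)$, so the second inequality implies the first. After division by $\Lambda-1$ and squaring, the second inequality becomes
\begin{equation}\label{eq:kmax}
 \varkappa^{2/3}\le\frac{(\varkappa^2+1)^2}{\varkappa^4+\varkappa^2+1}
 =1+\frac1{\varkappa^2+1+\varkappa^{-2}}.
\end{equation}
For $\varkappa>1$ the left-hand side increases from $1$ and the right-hand side decreases from $4/3$. Thus~\eqref{eq:kmax} defines an interval $(1,\varkappa_{\max}]$. Inequality~\eqref{eq:kmax} is exactly the sufficient condition found in~\cite{Koz24}, which is therefore also necessary.

\subsection{Selection of the parameter for longer products}
Fix $n=2k+1\ge5$ and take $p/q=(n-1)/n$, which corresponds to $\omega=k/n$. Up to cyclic permutations,
\[
 W_{k/n,k+1}=(BA)^kA,\qquad W_{k/n,k}=B(BA)^k.
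\]
In Theorem~\ref{thm:test} we have $P_i=Y^{i-1}X$ for $1\le i\le n$, $q'=n-1$ and $V=Y$. The numbers $\tau_i=\tr(Y^{i-1}X)$ satisfy
\[
 \tau_0=0,\qquad\tau_1=1,\qquad\tau_{i+1}=y\tau_i-\tau_{i-1},
\]
and $(t,t_1,t_2)=(\tau_n,\tau_{n-1},y)$. Let $y$ vary in $[2,\sqrt5]$. Then $\tau_i\ge i$, so condition~(a) holds. The recurrence preserves the relation $\tau_i^2-y\tau_i\tau_{i-1}+\tau_{i-1}^2=1$, whence
\begin{equation}\label{eq:prod}
 ab=\frac{t\,t_1t_2-t_1^2-t_2^2}{t^2-4}=\frac{t^2-y^2-1}{t^2-4}\in(0,1).
\end{equation}
We show that $a=b$ for some $y\in(2,\sqrt5)$.

For $y=2$ we have $\tau_i=i$. Put $\delta=\Lambda-\Lambda^{-1}=\sqrt{n^2-4}$. Then
\[
 a=\Lambda^{1/n}\,\frac{\delta-1}{\delta},\qquad b=\Lambda^{-1/n}\,\frac{\delta+1}{\delta}.
\]
Since $n\ge5$, we have $\Lambda>\delta>n-\frac12>e^{3/2}$, and so
\[
 \Lambda^{2/n}>1+\frac3n>1+\frac2{n-3/2}>\frac{\delta+1}{\delta-1}.
\]
Hence $a>b$ at $y=2$.

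For $y=\sqrt5$ put $g=(1+\sqrt5)/2$, so that $y=g+g^{-1}$ and $\tau_i=g^i-g^{-i}$. Then $\Lambda<t<g^n$ and $t_1<t/g$. Consequently
\[
 \Lambda y-t_1>g\Lambda-(g\Lambda)^{-1}>\Lambda^{1/n}(\Lambda-\Lambda^{-1}).
\]
Thus $b>1$, and $a<b$ by~\eqref{eq:prod}.

At an intermediate value of $y$ we have $a=b$. By~\eqref{eq:prod}, both inequalities in~(b) are strict there, so they hold on a neighborhood of this value.

Finally, Example~\ref{ex:ends} shows that $\omega=\frac12$ if and only if $y^2\ge5$, that is, $\varkappa\ge\varkappa_*:=(\sqrt6+\sqrt2)/2$. By continuity, $\omega$ takes every value in $(\frac13,\frac12)$ on the interval $(\varkappa_{\max},\varkappa_*)$. We have obtained the following theorem.

\begin{theorem}\label{thm:K}
Let $A,B$ be the matrices~\eqref{eq:K} with $\varkappa>1$.
\begin{enumerate}[\upshape(i)]
\item The products $BAA$ and $BBA$ are SMPs if and only if $\varkappa\le\varkappa_{\max}$, and then there are no others.
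\item For every $k\ge2$ there is an open subinterval of $(\varkappa_{\max},\varkappa_*)$ on which the SMPs are exactly $(BA)^kA$ and $B(BA)^k$.
\item For every fraction $h/n\in(\frac13,\frac12)$ in lowest terms with odd $n$, there is $\varkappa\in(\varkappa_{\max},\varkappa_*)$ for which the SMPs are exactly $W_{h/n,(n\pm1)/2}$.
\item For uncountably many $\varkappa\in(\varkappa_{\max},\varkappa_*)$ there is no SMP.
\item The product $AB$ is an SMP if and only if $\varkappa\ge\varkappa_*$, and then there are no others.
\end{enumerate}
\end{theorem}

\section{Proofs and auxiliary relations}\label{S:proofs}

\subsection{Increasing multivalued maps}
The next lemma is a version of the classical theory of rotation numbers for monotone circle maps; compare~\cite{RT,Koz07}. An \emph{orbit} of a multivalued map $F$ is a sequence $(\theta_i)_{i\ge0}$ with $\theta_{i+1}\in F(\theta_i)$.

\begin{lemma}\label{lem:rot}
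Let $F$ be a multivalued map of $\R$ with nonempty values and closed graph such that $F(\theta+1)=F(\theta)+1$. Suppose that $F$ is strictly increasing: if $\theta<\theta'$, then each point of $F(\theta)$ is less than each point of $F(\theta')$.
\begin{enumerate}[\upshape(i)]
\item There is $\omega\in\R$ such that $|\theta_i-\theta_0-i\omega|\le1$ for all orbits and all $i$.
\item If $\omega=h/n$, then some orbit satisfies $\theta_{i+n}=\theta_i+h$ for all $i$.
\item Let an orbit satisfy $\theta_{i+n'}=\theta_i+h'$ for all $i$, with integers $n'\ge1$ and $h'$, and let $h/n$ be $h'/n'$ in lowest terms. Then $\omega=h/n$ and $\theta_{i+n}=\theta_i+h$ for all $i$. The set $\{\theta_i\}+\Z$ forms an increasing sequence $(z_k)_{k\in\Z}$ with $z_{k+n}=z_k+1$, and the orbit and its integer translates pass from $z_k$ to $z_{k+h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A strict inequality between two orbits persists at all later times.

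(i) Given two orbits, choose $c\in\Z$ with $\theta_0<\theta_0'+c\le\theta_0+1$. Then $\theta_i<\theta_i'+c$, so $\theta_i-\theta_0<\theta_i'-\theta_0'+1$. Thus the infimum $d_i^-$ and the supremum $d_i^+$ of $\theta_i-\theta_0$ over all orbits differ by at most $1$. From $kd_i^-\le\theta_{ki}-\theta_0\le id_k^+$ we get $d_i^-/i\le d_k^+/k$ for all $i,k\ge1$. So there is $\omega$ with $d_i^-\le i\omega\le d_i^+$ for all $i$.

(ii) Take any orbit. If $\theta_n=\theta_0+h$, repeat its first $n$ steps. Otherwise, for each $i$ the sequence $k\mapsto\theta_{i+kn}-kh$ is monotone, and it is bounded by~(i). The limits form the required orbit, since the graph is closed.

(iii) By~(i), $\omega=h'/n'$. An inequality $\theta_{i+n}>\theta_i+h$ would persist and give $\theta_{i+n'}>\theta_i+h'$. The reverse inequality is excluded in the same way. The points $\theta_0,\dots,\theta_{n-1}$ are distinct modulo $1$, since otherwise a shorter piece of the orbit could be repeated and $\omega$ would have a smaller denominator. Hence passing to the next point is a well-defined increasing bijection of $\{\theta_i\}+\Z$. It shifts the index $k$ by a constant, and this constant is $h$ because $n$ steps shift the index by $nh$.
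\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}, parts (i) and (ii)}\label{ss:mono}
We call $\theta\in\R$ a \emph{direction} of a vector if the vector is a positive multiple of $(\cos\pi\theta,\sin\pi\theta)\T$. A \emph{lift} of a nonsingular matrix $M$ is a continuous map $\hat M\colon\R\to\R$ that sends each direction of $v$ to a direction of $Mv$. It is unique up to an even integer. If $\det M>0$, it is increasing and $\hat M(\theta+1)=\hat M(\theta)+1$. If $\det M<0$, it is decreasing and $\hat M(\theta+1)=\hat M(\theta)-1$.

Let $(A,B)$ be monotone, scaled by a positive number so that $\rho(\setA)=1$, and let $\|\cdot\|$ be a Barabanov norm. First,
\begin{equation}\label{eq:det}
 |\det A|<1,\qquad|\det B|<1.
\end{equation}
Indeed, $A$ maps the unit ball into itself, so $|\det A|\le1$, with equality only if $A$ is an isometry. But $\|Av\|=\mu\|Bv\|<\|v\|$ for a $\mu$-eigenvector $v$ of $C=B^{-1}A$. For $B$ use a $\lambda$-eigenvector.

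Let $\hat C$ be the lift of $C$ that fixes the directions of its eigenvectors. Choose a lift $\hat B$ and put $\hat A=\hat B\circ\hat C$. Define
\[
 F(\theta)=\{\hat M(\theta):\ M\in\setA,\ \|Mv\|=\|v\|\},
\]
where $v$ has direction $\theta$. The values of $F$ are nonempty by~\eqref{eq:bar}, and its graph is closed. Its orbits correspond to the trajectories $v_{i+1}=M_iv_i$, $M_i\in\setA$, of constant nonzero norm.

By Lemma~\ref{lem:switch} there are $c_0<c_1<c_0+1$ such that $A$ is admissible in the definition of $F$ exactly on $[c_0,c_1]+\Z$, and $B$ exactly on $[c_1,c_0+1]+\Z$. The interval $[c_0,c_1]$ contains an attracting fixed point of $\hat C$ in its interior and no other fixed point, so $\hat C$ maps it into $(c_0,c_1)$. Therefore the multivalued map equal to $\hat C$ on the intervals of the first kind and to the identity on those of the second kind is strictly increasing. Its composition with $\hat B$ is $F$, so Lemma~\ref{lem:rot} applies and gives a number $\omega$. Modulo $1$ it does not depend on the choice of $\hat B$. Since $\hat A\ne\hat B$ at $c_0$ and $c_1$, each step $(\theta_i,\theta_{i+1})$ of an orbit determines its factor $M_i$.

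\emph{Independence of the norm} (compare~\cite[Thm.~3]{Koz07}). Along a trajectory of constant norm, any other Barabanov norm is nonincreasing and has a positive limit. By compactness, some sequence of shifts of this trajectory, together with their factors, converges termwise to a trajectory on which both norms are constant. Its directions form an orbit of both maps $F$, so the two values of $\omega$ agree.

\emph{Continuity.} Let monotone pairs $(A_k,B_k)$, not necessarily scaled, converge to $(A,B)$, and choose converging lifts. Normalize their Barabanov norms to have maximum $1$ on the Euclidean unit circle. These norms are uniformly Lipschitz. Along a subsequence they converge to a nonzero seminorm, and the joint spectral radii converge to a number $\rho$ for which~\eqref{eq:bar} holds. The kernel of the seminorm is invariant under $A$ and $B$, so it is trivial, and the limit is a Barabanov norm. Along a further subsequence, orbits with $\theta_0=0$ converge termwise to an orbit for the limit pair. Lemma~\ref{lem:rot}(i) gives $\limsup|\omega_k-\omega|\le2/i$ along this subsequence for every $i$. The argument applies to any subsequence, so $\omega_k\to\omega$.

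\emph{Existence and form of SMPs.} If $\omega=h/n$, the orbit from Lemma~\ref{lem:rot}(ii) gives a product with eigenvalue $\pm1$, so an SMP exists. Conversely, let $M$ be an SMP of length $n'$. By~\eqref{eq:det} it has a real eigenvalue $\pm1$. Apply its factors periodically to the corresponding eigenvector. The norm along this trajectory is nonincreasing and periodic, hence constant, and we obtain an orbit as in Lemma~\ref{lem:rot}(iii). Thus $\omega$ is rational, which proves~(i). If $\omega=h/n$ in lowest terms, then $n$ divides $n'$ and the factors have period $n$. Since $M$ is primitive, $n'=n$.

Label each point $z_k$ by the factor applied at it. On the circle $\R/\Z$, the points labeled $A$ lie in $[c_0,c_1]$ and those labeled $B$ lie in $[c_1,c_0+1]$. So the points labeled $A$ are cyclically consecutive. If there are $j$ of them, $M$ is a cyclic permutation of $W_{h/n,j}$.

\emph{The number of SMPs.} Consider two different SMPs $W_{h/n,j}$ and $W_{h/n,j'}$, with corresponding sets $\{z_k\}$ and $\{z_k'\}$. Suppose that these sets share a point $z$. Both orbits lead from $z$ to $z+h$ in $n$ steps, and they cannot separate on the way, because a strict inequality would persist. The two SMPs would then coincide. Hence the sets are disjoint.

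The number of points of the second set in $(z_k,z_{k+1})$ is $n$-periodic in $k$. By monotonicity it does not decrease when $k$ is replaced by $k+h$. As $h$ and $n$ are coprime, it is constant, and so it equals $1$. Thus the two sets alternate. In their union the points labeled $A$ are again cyclically consecutive, whence $|j-j'|\le1$. Different SMPs have different values of $j$, and~(ii) follows.\qed

\subsection{Proof of Theorem~\ref{thm:perm}}\label{ss:perm}
The matrix $S^2$ commutes with $A$ and $B$. If it were not scalar, $A$ and $B$ would be polynomials in $S^2$. They would then either have a common real eigenvector or be simultaneously similar to multiples of rotations, and both possibilities are excluded. So $S^2$ is scalar, while $S$ is not. After scaling $S$ and changing the basis, $S=\diag(1,-1)$ if $\det S<0$, and $S=J$ if $\det S>0$.

\emph{The case $\det S<0$.} Here $B$ is obtained from $A$ by changing the signs of the off-diagonal entries, which are nonzero by irreducibility. A diagonal change of basis makes their absolute values equal. Then either both matrices are symmetric or $B=A\T$. As in~\cite[Prop.~18]{PW}, $\rho(\setA)$ is the Euclidean operator norm of $A$, and it is attained on $A$ in the first case and on $AB$ in the second. Scale it to be $1$.

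By hypothesis $A$ is not orthogonal. So~\eqref{eq:det} holds, and $A$ and $B$ preserve Euclidean length only on single lines $L_A$ and $L_B$. In the first case $AL_A=L_A$ and $BL_B=L_B$. In the second, $AL_A=L_B$ and $BL_B=L_A$. In both cases $L_A\ne L_B$ by irreducibility. The trajectory of a leading eigenvector of an SMP has constant length, so its factors are all equal in the first case and alternate in the second.

\emph{The case $\det S>0$, $\det A<0$.} Rotations commute with $J$. By the singular value decomposition we may therefore assume, after scaling, that $A=R_\psi\diag(s,-s^{-1})$ with $s>1$. Then $B=J^{-1}AJ$ gives $(-B)^{-1}A=\diag(s^2,s^{-2})$. Replace $B$ by $-B$, which does not affect the SMPs, and construct $F$ as in Section~\ref{ss:mono}. Inequalities~\eqref{eq:det} remain valid, and steps still determine factors. Now $F$ is strictly decreasing and $F(\theta+1)=F(\theta)-1$, so Lemma~\ref{lem:rot} applies to $F\circ F$.

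For an orbit of $F$, the sums $\theta_i+\theta_{i+1}$ are bounded, and both $(\theta_{2i})$ and $(\theta_{2i+1})$ are orbits of $F\circ F$. Hence the rotation number of $F\circ F$ is $0$. By Lemma~\ref{lem:rot}(ii), some product of two factors is spectrum maximizing. For the orbit produced by any SMP, Lemma~\ref{lem:rot}(iii) shows that both $(\theta_{2i})$ and $(\theta_{2i+1})$ are constant, so the factors have period $2$. This proves~(i). (That one of $A$, $B$, $AB$ is an SMP when both determinants are negative was shown in~\cite[Thm.~1.10]{Las}.)

\emph{The case $\det S>0$, $\det A>0$.} In the same way we may assume $A=R_\psi D$ with $s>1$, and then $B=J^{-1}AJ=R_\psi D^{-1}$. A common change of sign shifts $\psi$ by $\pi$, and conjugation by $\diag(1,-1)$ changes its sign. So we may take $\psi\in[0,\pi/2]$, and irreducibility excludes $\psi=0$.

Conversely, each pair~\eqref{eq:normal} is permutable with $S=J$ and has $\det(A-B)=-(s-s^{-1})^2<0$. A common invariant line would be invariant under $B^{-1}A=D^2$, hence would be a coordinate axis, and $R_\psi$ preserves neither axis. So the pair is monotone.

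Let $\hat D$ be the lift of $D$ fixing $\frac12\Z$. For the pair~\eqref{eq:normal} we always use the lifts $\hat A=\hat D+\psi/\pi$ and $\hat B=\hat D^{-1}+\psi/\pi$, so that $\omega$ is a real number. They satisfy
\begin{equation}\label{eq:half}
 \hat B(\theta+\tfrac12)=\hat A(\theta)+\tfrac12,\qquad
 \hat A(\theta+\tfrac12)=\hat B(\theta)+\tfrac12.
\end{equation}
If $\|\cdot\|$ is a Barabanov norm, then so is $\max\{\|v\|,\|Jv\|\}$. We may thus take the norm to be $J$-invariant. Then
\begin{equation}\label{eq:Fhalf}
 F(\theta+\tfrac12)=F(\theta)+\tfrac12,\qquad c_1=c_0+\tfrac12.
\end{equation}
Each interval $[c_0+\frac k2,\,c_0+\frac{k+1}2)$ is mapped into itself by $\hat D$ for even $k$ and by $\hat D^{-1}$ for odd $k$. Since $0<\psi/\pi\le\frac12$, there is an orbit that at each step either stays in its interval or passes to the next one. Hence $0\le\omega\le\frac12$.

Let $\omega=h/n$. By Theorem~\ref{thm:mono}(ii), the set of $j$ for which $W_{h/n,j}$ is an SMP consists of one integer or two consecutive integers. As observed in~\cite{Koz24}, interchanging $A$ and $B$ takes SMPs to SMPs, so this set is invariant under $j\mapsto n-j$. It therefore equals $\{n/2\}$ for even $n$ and $\{(n-1)/2,(n+1)/2\}$ for odd $n$.\qed

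\subsection{Extremal norm construction}
The following lemma builds an invariant polygon from inequalities between neighboring vertices only.

\begin{lemma}\label{lem:poly}
Let $(A,B)$ be monotone, and let $N,m,l$ be integers with $0<m<N$. Put $M_k=A$ if $(k\bmod N)<m$, and $M_k=B$ otherwise. Suppose that columns $v_k$ and rows $f_k$, $k\in\Z$, satisfy the following conditions:
\begin{enumerate}[\upshape(P1)]
\item $v_{k+N}=-v_k$, and the $v_k$ have strictly increasing directions $z_k$ with $z_{k+N}=z_k+1$;
\item $M_kv_k=v_{k+l}$, $f_kv_k=1$ and $|f_kv_{k\pm1}|\le1$ for all $k$;
\item for each $k\in\{-1,m-1\}$ there is a matrix $T$ such that, for $i=k,k+1$,
\[
 TM_iv_i=v_i,\qquad f_iTM_i=f_i,\qquad 0<\det(TM_i)<1.
\]
\end{enumerate}
Then $\rho(\setA)=1$.
\end{lemma}

\begin{proof}
Let $\nu$ be the function that equals $1$ at each $v_k$ and is linear on each sector between $v_k$ and $v_{k+1}$. On the two sectors adjacent to $v_k$ we have $\nu\ge f_k$, with equality on their common ray. So $\nu$ is locally convex away from the origin. It is therefore convex on every line missing the origin, and by continuity on every line. Thus $\nu$ is a norm, and its unit ball is the convex hull of the $v_k$.

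Take $k$ and $T$ as in (P3), let $\{i,i'\}=\{k,k+1\}$, and put $d=\det(TM_i)$. Then $TM_i=dI+(1-d)v_if_i$. Apply this to $v_{i'}$ and use $T^{-1}v_i=v_{i+l}$ and $T^{-1}v_{i'}=v_{i'+l}$. We obtain
\[
 M_iv_{i'}=d\,v_{i'+l}+(1-d)(f_iv_{i'})\,v_{i+l},
\]
so $\nu(M_iv_{i'})\le1$. Therefore $\nu(Bv)\le\nu(Av)$ for $v=v_0,v_{m-1}$, and $\nu(Av)\le\nu(Bv)$ for $v=v_m,v_{N-1}$.

By Lemma~\ref{lem:switch}, the inequality $\nu(Bv)\le\nu(Av)$ defines a closed arc of the projective line and is strict in its interior. If $m\ge2$, this arc contains one of the two arcs joining $v_0$ to $v_{m-1}$. It cannot contain the one passing through $v_m$, since the strict inequality fails at $v_m$. So it contains $v_0,\dots,v_{m-1}$, and this is also true for $m=1$. Similarly $\nu(Av)\le\nu(Bv)$ for $v=v_m,\dots,v_{N-1}$. Together with (P2), this gives $\nu(Av_k)\le1$ and $\nu(Bv_k)\le1$ for all $k$, and hence $\rho(\setA)\le1$. The periodic trajectory $v_0,v_l,v_{2l},\dots$ gives the reverse inequality.
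\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
If $t>2$, the spectral projector of $P_q$ for the eigenvalue $\Lambda$ is
\[
 \Pi=\frac{\Lambda I-P_q^{-1}}{\Lambda-\Lambda^{-1}}=\frac{P_q-\Lambda^{-1}I}{\Lambda-\Lambda^{-1}}.
\]
Since $P_q=VU$ and all determinants equal $1$, formulas~\eqref{eq:ab} can be written as
\begin{equation}\label{eq:abPi}
 a=\Lambda^{-q'/q}\tr(U\Pi),\qquad
 b=\Lambda^{q'/q}\tr(U^{-1}\Pi)=\Lambda^{q'/q-1}\tr(V\Pi).
\end{equation}

\emph{Necessity.} Let $2\omega=p/q$ and $\rho=\rho(\setA)$; by~\eqref{eq:det}, $\rho>1$. Take a $J$-invariant Barabanov norm. By~\eqref{eq:Fhalf}, Lemma~\ref{lem:rot} applies to $\theta\mapsto2F(\theta/2)$. It gives an increasing sequence with $z_{k+q}=z_k+\frac12$ and $z_{k+p}\in F(z_k)$. By~\eqref{eq:half}, the steps starting at $z_k$ and at $z_{k+q}$ have different factors. The points with factor $A$ are cyclically consecutive, so after a shift of indices they are $z_0,\dots,z_{q-1}$.

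Let $v_k$ have norm $1$ and direction $z_k$. Then $v_{k+q}=Jv_k$, and $Av_k=\rho v_{k+p}$ for $0\le k<q$. Hence $P_iv_0=\rho^iv_{ip\bmod q}$. As $z_{q-1}-z_0<\frac12$, condition~(a) holds with $w=v_0$ and $\Lambda=\rho^q$. In the operator norm, $\|X\|,\|Y\|\le\rho$ and $\|J^{\pm1}\|=1$. So $\|U\|\le\rho^{q'}$ and $\|V\|\le\rho^{q-q'}$, and $\Pi=\lim_k(P_q/\Lambda)^k$ has norm at most $1$. The trace of a matrix of rank one does not exceed its operator norm in absolute value, so~(b) follows from~\eqref{eq:abPi}.

\emph{A reformulation of {\upshape(a)}.} Assume $t>2$ and put $r=\Lambda^{1/q}$. Let $f$ be the row with $fP_q=\Lambda f$ and $fw=1$, so that $\Pi=wf$. Define
\[
 v_{ip\bmod q}=r^{-i}P_iw,\qquad f_{ip\bmod q}=r^ifP_i^{-1},\qquad0\le i<q,
\]
and extend these sequences by $v_{k+q}=Jv_k$ and $f_{k+q}=f_kJ^{-1}$. Put $M_k=A/r$ if $(k\bmod2q)<q$, and $M_k=B/r$ otherwise. Then $M_{k+q}=JM_kJ^{-1}$, and
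\begin{equation}\label{eq:cycle}
 M_kv_k=v_{k+p},\qquad f_{k+p}M_k=f_k,\qquad f_kv_k=1,\qquad k\in\Z.
\end{equation}
Since $k\mapsto k+p$ is a single cycle modulo $q$, we have the following principle:
\begin{itemize}
\item[$(*)$] a $q$-periodic sequence $(\gamma_k)$ with $\gamma_{k+p}=\gamma_k$ for $0\le k\le q-2$ is constant.
\end{itemize}

Call a lift \emph{principal} if it moves every point by less than $1$. The lifts $\hat X=\hat A$ and $\hat Y=\hat A-\frac12$ are principal. We claim that, for $t>2$, condition~(a) is equivalent to
\begin{itemize}
\item[(a$'$)] the map $\hat Z_{q-1}\circ\dots\circ\hat Z_0$ fixes the directions of $w$.
\end{itemize}
If (a) holds, choose directions $z_0,\dots,z_{q-1}$ of $v_0,\dots,v_{q-1}$ in an open interval of length $1$. The numbers $\hat Z_i(z_{ip\bmod q})$ and $z_{(i+1)p\bmod q}$ differ by an even integer, and both are at distance less than $1$ from $z_{ip\bmod q}$. So they are equal, which gives (a$'$).

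If (a$'$) holds, choose the directions $z_0,\dots,z_{q-1}$ by applying $\hat Z_0,\hat Z_1,\dots$ successively to a direction of $w$, and put $z_{k+q}=z_k+\frac12$. Then
\begin{equation}\label{eq:zk}
 \hat A(z_k)=z_{k+p},\qquad0\le k<q.
\end{equation}
Since $\hat A$ is increasing, $(*)$ shows that the sign of $z_{k+1}-z_k$ does not depend on $k$. The sum of $q$ consecutive differences is $\frac12$, so the sequence $(z_k)$ is strictly increasing. In particular $z_0\le z_k<z_0+\frac12$ for $0\le k<q$, which gives~(a).

\emph{Sufficiency.} Assume (a) and (b). We apply Lemma~\ref{lem:poly} to $(A/r,B/r)$ with $N=2q$, $m=q$ and $l=p$. Condition (P1) has just been proved. By~\eqref{eq:cycle} and $(*)$, the numbers $f_kv_{k+1}$ and $f_{k+1}v_k$ do not depend on $k$. Since $v_1=r^{-q'}Uw$ and $f_1=r^{q'}fU^{-1}$, they equal $a$ and $b$ by~\eqref{eq:abPi}. This gives (P2).

For $0<i<q$ we have $M_{ip-1}=M_{ip}$, because $q$ does not divide $ip$. Hence, by~\eqref{eq:cycle}, the matrix
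\[
 T=J^{-p}M_{(q-1)p}\cdots M_{2p}M_p
\]
satisfies (P3) for $k=-1$, both determinants being $\Lambda^{-2}$. (For $q=1$ it is $J^{-p}$.) For $k=q-1$ use $JTJ^{-1}$. Thus $\rho(\setA)=r$. The trajectory $(v_{ip})$ of the scaled pair is periodic, so its Barabanov norm is constant. By~\eqref{eq:zk} and~\eqref{eq:half}, $(z_{ip})$ is an orbit of $F$, and therefore $\omega=p/(2q)$.

\emph{Positive traces.} A matrix with positive determinant and positive trace has no negative eigenvalue. It therefore has a unique principal lift, which depends continuously on the matrix. Suppose that $G$, $Z$ and $ZG$ are such matrices. Then so are $G_\xi=(1-\xi)I+\xi G$ and $ZG_\xi$ for $0\le\xi\le1$. By continuity in $\xi$, the composition of the principal lifts of $Z$ and $G$ is the principal lift of $ZG$. If $X,Y,P_1,\dots,P_q$ have positive traces, it follows by induction that $\hat Z_{q-1}\circ\dots\circ\hat Z_0$ is principal. For $t>2$ it moves the directions of $w$ by an even integer, so it fixes them. This is (a$'$).

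\emph{Nonempty interior.} For $q=1$ this follows from the inequalities in Example~\ref{ex:ends}, which use only the criterion already proved. Let $q\ge2$, $\psi=\pi p/(2q)$ and $s=e^\varepsilon$, and put $E=\diag(1,-1)$. At $\varepsilon=0$, the matrix $P_i$ is the rotation through $\alpha_i=\pi(ip\bmod q)/(2q)\in[0,\pi/2)$. So all the traces in question are positive for small $\varepsilon$. Moreover,
\[
 P_q=I+\varepsilon H+O(\varepsilon^2),\qquad
 H=\sum_{i=0}^{q-1}R_{\alpha_i}^{-1}ER_{\alpha_i}=E\sum_{k=0}^{q-1}R_{\pi k/q}.
\]
The matrix $H$ is symmetric and traceless, and it is nonzero because $\sum_k\sin(\pi k/q)>0$. Hence $t>2$ for small $\varepsilon>0$. As $\varepsilon\to0^+$, the projector $\Pi$ tends to the orthogonal projector onto an eigenline of $H$, while $\Lambda\to1$ and $U\to R_{\pi/(2q)}$. By~\eqref{eq:abPi}, both $a$ and $b$ tend to $\cos(\pi/(2q))\in(0,1)$. For a small fixed $\varepsilon>0$ all the required inequalities are therefore strict, and they persist for nearby $(s,\psi)$.\qed

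\subsection{Proof of Theorem~\ref{thm:mono}, part (iii)}
We use Lemma~\ref{lem:poly} with $N=2n$, $m=2j+1$ and $l=2h$. Start from the monotone pair
\[
 A=RD,\qquad B=RD^{-1},\qquad R=R_{\pi h/n},\qquad D=\diag(e^\varepsilon,e^{-\varepsilon}),
\]
with small $\varepsilon>0$. Define $M_k$ as in that lemma, and put
\[
 Q_k=(-1)^hM_{k+(n-1)l}\cdots M_{k+l}M_k.
\]
Up to sign, $Q_k$ is a cyclic permutation of $W_{h/n,j'}$, where $j'=j+1$ for even $k$ and $j'=j$ for odd $k$. With $E=\diag(1,-1)$ we have
\[
 Q_k=I+\varepsilon H_k+O(\varepsilon^2),\qquad H_k=\sum_{i=0}^{n-1}\pm R^{-i}ER^i,
\]
where the plus sign corresponds to $M_{k+il}=A$. The matrix $H_k$ is symmetric and traceless.

Let $u_k$ be the Euclidean unit vector with polar angle $\beta_k=\pi(k-j)/(2n)$. Then $Ru_k=u_{k+l}$, and
\[
 u_k\T H_ku_k=\sum_i\pm\cos2\beta_{k+il},\qquad
 (Ju_k)\T H_ku_k=-\sum_i\pm\sin2\beta_{k+il}.
\]
The $n$ angles $2\beta_{k+il}$ are equally spaced on the circle. Those with the plus sign are $j'$ consecutive ones, placed symmetrically about $0$. Hence
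\[
 H_ku_k=\eta_{j'}u_k,\qquad\eta_{j'}=\frac{2\sin(\pi j'/n)}{\sin(\pi/n)}>0.
\]
So $Q_k$ has eigenvalues $\Lambda_{j'}^{\pm1}$ with $\Lambda_{j'}=1+\varepsilon\eta_{j'}+o(\varepsilon)$. Its right and left eigenlines for $\Lambda_{j'}$ tend to those spanned by $u_k$ and $u_k\T$.

Choose positive numbers $c_A,c_B$ such that $c_A^{j'}c_B^{n-j'}\Lambda_{j'}=1$ for $j'=j,j+1$. They are uniquely determined and tend to $1$, and $c_A/c_B=\Lambda_j/\Lambda_{j+1}$. Since $1\le j\le n-2$,
\[
 |\eta_{j+1}-\eta_j|=\frac{2\,|\cos(\pi(2j+1)/(2n))|}{\cos(\pi/(2n))}<2.
\]
Therefore $e^{-2\varepsilon}<c_A/c_B<e^{2\varepsilon}$ for small $\varepsilon$, and the pair $(c_AA,c_BB)$ is monotone. Replace $(A,B)$ by this pair. Now each $Q_k$ has one eigenvalue equal to $1$ and the other in $(0,1)$.

Take fixed vectors $v_0,v_1$ of $Q_0,Q_1$ that tend to $u_0,u_1$. Define the other $v_k$ by $v_{k+l}=M_kv_k$ and $v_{k+N}=-v_k$. This is consistent, because $h$ and $n$ are coprime, $nl=hN$ and $Q_kv_k=v_k$. Let $f_k$ satisfy $f_kQ_k=f_k$ and $f_kv_k=1$. Then $v_k\to u_k$, $f_k\to u_k\T$ and $f_kv_{k\pm1}\to\cos(\pi/(2n))$. So (P1) and (P2) hold for small $\varepsilon$, with strict inequalities.

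We have $M_i\ne M_{i+1}$ only for $i\equiv-1$ and $i\equiv2j\pmod N$, and these residues have different parities. Thus, for $k=-1$ and $k=2j$, the products $Q_k$ and $Q_{k+1}$ differ only in their rightmost factors, and $T=Q_kM_k^{-1}=Q_{k+1}M_{k+1}^{-1}$ satisfies (P3). By Lemma~\ref{lem:poly}, $W_{h/n,j}$ and $W_{h/n,j+1}$ are spectrum maximizing. They are primitive, since a proper nonempty block of consecutive residues is not invariant under a nonzero shift. By part~(ii) there are no other SMPs.

Finally, fix $\varepsilon$. The eigenvalues used above are simple and all the inequalities are strict. The same construction, including the choice of $c_A$ and $c_B$, therefore works for every pair close enough to $(RD,RD^{-1})$. Taking $c=c_A/c_B$ completes the proof.\qed

\section{Notes and comments}\label{S:notes}

\begin{remark}
The exclusions in Theorem~\ref{thm:perm} are needed. For two orthogonal matrices every product is spectrum maximizing. The same is true for the singular pair $A=R_{\pi/4}\diag(1,0)$, $B=R_{\pi/4}\diag(0,1)$, which is irreducible and permutable: each product of $n$ factors has spectral radius $2^{-n/2}$.
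\end{remark}

\begin{remark}
The factor $c$ in Theorem~\ref{thm:mono}(iii) cannot be omitted. For fixed nonsingular $A,B$, the products $W_{h/n,j}$ and $W_{h/n,j+1}$ formed from $(cA,B)$ have equal spectral radii for exactly one $c>0$. By Theorem~\ref{thm:mono}(ii) and Fubini's theorem, the monotone pairs with two SMPs form a set of measure zero. This contrasts with the open set of pairs in~\cite{BL}. Those pairs are not monotone, since their two SMPs contain equally many factors $A$.
\end{remark}

\begin{remark}
Changing the sign of $B$ extends Theorem~\ref{thm:mono} to irreducible pairs with positive determinants and $\det(A+B)<0$. We do not obtain a bound on the number of SMPs for arbitrary pairs of $2{\times}2$ matrices. We also do not prove that $\omega$ is a monotone function of $\varkappa$ in the family~\eqref{eq:K}.
\end{remark}

\begin{remark}
Condition~(b), in the form~\eqref{eq:abPi}, is analogous to the formulas of Morris and Sidorov~\cite{MS} for the parameter intervals on which a given Sturmian product is optimal in certain families of nonnegative matrices. The counterexamples to the Lagarias--Wang conjecture in those families, like the others reviewed in~\cite{Gao}, consist of matrices with real eigenvalues. The counterexamples in Theorem~\ref{thm:K}(iv) satisfy $A^3=B^3=I$.
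\end{remark}

\section{Conclusion}\label{S:conclusion}

The pair of products $BAA$, $BBA$ found in~\cite{Koz24} is the simplest nontrivial member of the family $W_{h/n,j+1}$, $W_{h/n,j}$. For monotone pairs of real $2{\times}2$ matrices, this family accounts for every case in which the SMP is not unique, and each of its members consisting of primitive products occurs. For permutable pairs satisfying the hypotheses of Theorem~\ref{thm:perm}, the members of length $n\ge3$ that occur are exactly those with $n=2j+1$. The parameters for which each of them occurs are described by a half-plane condition and two inequalities between traces.

\end{document}
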